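# The Price of Packet Loss for the Greedy Algorithm in Submodular and Non-Submodular Multi-Agent Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the sequential greedy algorithm loses when each message between $n$ agents is dropped independently with a fixed probability. Existing limited-information bounds give an approximation ratio of order $(\log n)/n$ in this setting. We prove that the worst-case expected ratio is $\Theta(1/\log n)$ for monotone submodular objectives. For monotone objectives with inverse generalized curvature at most $\beta\in(0,1)$, we prove that it is $\exp\big(-\sqrt{2\ln(1/(1-\beta))\ln n}\,\big)$, up to polylogarithmic factors. Both guarantees allow suboptimal planning and are independent of the number of available actions. In both cases a matching bound holds for every local decision rule. The benefit of search objective, although not submodular, retains the logarithmic guarantee.

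## I. INTRODUCTION

A team of robots can coordinate by planning in turn: each robot chooses the path that adds the most to the plans it has received, and then broadcasts its choice. This is the sequential *greedy algorithm*. On an acoustic or congested radio channel, each broadcast reaches only a random part of the team. We ask what fraction of the optimal reward survives.

With perfect communication, the greedy algorithm attains half of the optimum of a monotone submodular objective [2]. Constant guarantees persist under approximate planning [3] and under bounded violations of submodularity [1], [5]. Such violations are measured by the inverse generalized curvature $\beta$ of [4].

Missing information was modeled in [6] by a directed acyclic graph $G$ that records which plans each agent receives. For submodular objectives, [7] proves the ratio $1/(1+k^*(G))$, where $k^*$ is the fractional clique cover number. Motivated by unreliable communication in subsea search, Biggs, McMahon, Baldoni and Stilwell [1] extend this bound to non-submodular objectives and approximate planning.

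These bounds say little about random loss. Any fixed loss rate destroys all cliques of more than logarithmic size, so the guarantee falls to order $(\log n)/n$. For submodular objectives, a team that never communicates already attains $1/n$.

**Contributions:** Suppose that the objective is fixed before the losses occur. For a fixed loss probability in $(0,1)$, we determine the worst-case expected ratio as follows.

| Objective | Guarantee from [1], [7] | Worst-case expected ratio |
|---|---|---|
| Submodular | order $(\log n)/n$ | $\Theta(1/\log n)$ |
| $0<\beta<1$ | order $(\log n)/n$ | $\exp\Big(-\sqrt{2\ln\frac1{1-\beta}\,\ln n}\pm O(\ln\ln n)\Big)$ |

Theorems 1 and 2 prove the guarantees, for arbitrary networks of lossy links. Theorem 3 shows that no local decision rule improves on either row. Thus, under packet loss, an arbitrarily small fixed violation of submodularity costs more than any power of $\log n$. With perfect communication it costs only a constant. Proposition 1 shows that our guarantees cannot be obtained by sharpening worst-case bounds for the realized graph $G$.

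The guarantees closest to ours are those of [1] and [7], from which we take the first step of the analysis and the use of fractional clique covers. Random information graphs are studied by simulation in [6]. Vendrell and Kia [8] introduce a probabilistic optimality gap for sequential message passing and use it to guide ordering and retransmission. The bounds of [9], [10] contain instance-dependent terms that measure overlap between agents. We know of no earlier guarantee in our model that improves on order $(\log n)/n$ for all submodular objectives.

Our main tools are two new sampling inequalities, Lemmas 1 and 2. Their proofs use conditionally independent copies, a device familiar from information inequalities [13]. We also use a standard subsampling identity, as in [14].

The closest negative result is in [6, Sec. V-C], which gives an objective on which the greedy algorithm performs first-fit coloring. Together with [11], this already limits the greedy algorithm to $O(1/\log n)$ on random graphs. Theorem 3(a) extends that limit to all local rules. Theorem 3(b) requires a new construction. Both parts hide a good action among locally indistinguishable ones, a technique used, for example, in [12].

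**Paper Overview:** Section II defines the model, and Section III states the sampling inequalities. Section IV contains the main results, which Section V applies to robotic search. Section VI concludes. The longer proofs are in the appendices.

## II. Mathematical Preliminaries

Agents $\mathcal A=\{1,\dots,n\}$ have finite, nonempty, disjoint action sets $\mathcal X_i$, with union $\mathcal V$. A set is *feasible* if it contains at most one action of each agent. The objective is $f:2^{\mathcal V}\to\mathbb R_{\ge0}$, and $x^*$ is an optimal joint action. We assume $f(x^*)>0$. The marginal reward is
$$\Delta(S\mid Q)=f(S\cup Q)-f(Q).$$
Commas denote unions, and $x_J=\{x_j:j\in J\}$.

**Definition 1 (Packet Loss).** Let $H$ be a graph of links $j\to i$ with $j<i$. Each link fails independently with probability at most $q\in(0,1)$. The surviving links form the graph $G$, in which agent $i$ has in-neighbors $\mathcal N_i$. Agent $i$ receives $x_{\mathcal N_i}$, and plans are not relayed. The objective and the action sets do not depend on $G$. We write $\lambda=\ln(1/q)$.

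As in [1], [3], the greedy algorithm with *$\eta$-optimal planning*, $\eta\ge1$, chooses any $x_i\in\mathcal X_i$ such that
$$\eta\,\Delta(x_i\mid x_{\mathcal N_i})\ge\max_{v\in\mathcal X_i}\Delta(v\mid x_{\mathcal N_i}).\tag{1}$$
The choice may be randomized or adversarial, provided that $x_{1:i-1}$ is independent of the failures on the links into $i$.

The *fractional clique cover number* $k^*(H)$ is the minimum of $\sum_C\xi_C$ over nonnegative weights on the cliques of $H$ such that $\sum_{C\ni i}\xi_C\ge1$ for every $i$. It equals $1$ when $H$ is complete.

**Definition 2 (Local Rule).** A local rule chooses $x_i$ as a function of $i$, $\mathcal N_i$, $x_{\mathcal N_i}$, the values of $f$ on all subsets of $\mathcal X_i\cup x_{\mathcal N_i}$, and a shared random seed independent of $G$. It may depend on $n,q,\beta$ and may use unlimited computation.

The greedy algorithm with a fixed tie-breaking order is a local rule.

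## III. Properties of the Objective Function

All objectives are *normalized*, meaning $f(\emptyset)=0$, and *monotone*, meaning $f(S)\le f(Q)$ for $S\subseteq Q$.

**Definition 3 (Inverse Generalized Curvature [4]).** The function $f$ has inverse generalized curvature at most $\beta\in[0,1)$ if, with $\gamma=1-\beta$,
$$\Delta(v\mid S)\ge\gamma\,\Delta(v\mid Q)\qquad\text{for all }S\subseteq Q\subseteq\mathcal V,\ v\notin Q.\tag{2}$$
The case $\beta=0$ is submodularity. We write $b=\ln(1/\gamma)$.

Inequality (2) holds trivially for $v\in Q$. Adding the elements of a set $Y$ one at a time gives, for $S\subseteq Q$,
$$\gamma\Delta(Y\mid Q)\le\Delta(Y\mid S),\qquad \gamma\Delta(Y\mid Q)\le\sum_{y\in Y}\Delta(y\mid S).\tag{3}$$
The truncation $\min\{f,M\}$ also satisfies (2), because its marginal rewards are $\min\{\Delta(v\mid S),(M-f(S))_+\}$.

The difficulty with packet loss is selection bias. An agent maximizes over many actions, and so it favors those that overlap the plans it happened to miss. The next two lemmas bound this bias.

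In both lemmas, $0\le f\le M$, and $R_1,\dots,R_D$ are independent, identically distributed random subsets of $\mathcal V$. The random element $y\in\mathcal V$ may depend on them in any way. The set $R$ is one more copy, independent of all these variables. Put
$$\delta=\mathbb E\,\Delta(y\mid R_1,\dots,R_D),\qquad a=\mathbb E\,\Delta(y\mid R).$$
Thus $\delta$ is the reward that $y$ appears to have when it is selected, and $a$ is its reward against a fresh sample.

**Lemma 1.** *If $f$ is submodular, then $\delta\le\max\{4a,\ 2^{-D/4}M\}$.*

**Lemma 2.** *If $f$ satisfies (2), then $\delta\le\frac D2\gamma^{-D-1}a+\gamma^{D(D-1)/2}M$.*

The proofs are in Appendices A and B. Neither bound involves $|\mathcal V|$. This matters in path planning, where the number of actions grows exponentially with the horizon.

## IV. Bounds for the Greedy Algorithm Under Packet Loss

### A. Submodular Objective Functions

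**Theorem 1.** *Let $f$ be normalized, monotone and submodular, and let $D=\lceil4\log_2(2\eta n)\rceil$. Under packet loss, the greedy algorithm with $\eta$-optimal planning satisfies*
$$\frac{\mathbb Ef(x)}{f(x^*)}\ge\frac1{2+8\eta\,k^*(H)\,(1+D/\lambda)}.$$

Appendix C contains the proof. The clique cover number here is that of the network *before* any loss. For fixed $\eta$, random loss costs a factor $O(1+\log_{1/q}n)$ relative to the lossless bound of [7]. In particular, a loss rate $q=n^{-c}$ with fixed $c>0$ costs only a constant.

### B. Non-Submodular Objective Functions

**Theorem 2.** *Let $f$ be normalized and monotone, with inverse generalized curvature at most $\beta\in(0,1)$. Let*
$$D=1+\Big\lceil\sqrt{2\ln(2\eta n/\gamma^2)/b}\,\Big\rceil.$$
*Under packet loss, the greedy algorithm with $\eta$-optimal planning satisfies*
$$\frac{\mathbb Ef(x)}{f(x^*)}\ge\frac1{2+\eta\,k^*(H)\,D(1+D/\lambda)\,\gamma^{-D-3}}.$$

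The proof is also in Appendix C. For complete $H$ and fixed $\beta,q,\eta$, the bound is $\Omega\big(e^{-\sqrt{2b\ln n}}/\ln n\big)$.

### C. Limits for Every Local Rule

**Theorem 3.** *Fix $q\in(0,1)$. Let $H$ be complete, and let every link fail with probability exactly $q$.*

*(a) For all sufficiently large $n$ and every local rule, there is a coverage objective for which*
$$\frac{\mathbb Ef(x)}{f(x^*)}\le\frac{5\lambda}{\ln n}.$$

*(b) Fix $\beta\in(0,1)$. There is a constant $c=c(\beta,q)$ such that, for all sufficiently large $n$ and every local rule, some normalized monotone objective with inverse generalized curvature at most $\beta$ has*
$$\frac{\mathbb Ef(x)}{f(x^*)}\le(\ln n)^{c}\,e^{-\sqrt{2b\ln n}}.$$

The proof is in Appendix D. Theorems 1–3 establish the table in Section I, including the leading constant in the exponent.

Part (b) uses very large action sets, and superpolynomial size is necessary. If every agent has at most $m$ actions, then for fixed $\beta,q,\eta$ the greedy ratio is $\Omega(1/\log(nm))$. This is shown at the end of Appendix C.

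### D. Objectives Chosen After the Losses

**Proposition 1.** *In the setting of Theorem 3, the following holds with probability at least $1-1/n$ for large $n$. There is a normalized monotone submodular objective, depending on $G$, on which the exact greedy algorithm has ratio $O(\log^3n/n)$.*

Appendix E gives the construction. As a statement about the realized graph, the clique cover bound is therefore tight up to polylogarithmic factors. The exponential improvement in Theorem 1 requires that the objective not depend on the losses.

## V. The Benefit of Search Objective Function

The benefit of search in [1] assigns to each cell $c$ the expected reduction $f_c(k)$ in Bayes risk after $k$ passes. If the paths in $S$ make a total of $k_c(S)$ passes over $c$, the team objective is
$$f(S)=\sum_cf_c(k_c(S)),\qquad f_c(0)=0.$$
Write $d_c(k)=f_c(k)-f_c(k-1)$. The cellwise curvature condition of [1] is
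$$d_c(k)\ge\gamma\,d_c(l)\ge0\qquad(l\ge k).\tag{4}$$
For the Boston Harbor data, with at most four rewarded passes per cell, [1] reports $\beta=0.6564$. Objectives of this form avoid the behavior in Theorem 3(b).

**Corollary 1.** *Assume (4), and let $D=\lceil4\log_2(2\eta n/\gamma)\rceil$. Under packet loss, the greedy algorithm with $\eta$-optimal planning satisfies*
$$\frac{\mathbb Ef(x)}{f(x^*)}\ge\frac{\gamma^2}{2\gamma+8\eta\,k^*(H)(1+D/\lambda)}.$$

*Proof.* Define $\hat f$ by replacing $d_c(k)$ with $\sup_{l\ge k}d_c(l)$. The new increments are nonnegative and nonincreasing, so $\hat f$ is monotone and submodular. By (4), its marginal rewards satisfy $\gamma\hat\Delta\le\Delta\le\hat\Delta$. Hence $\gamma\hat f\le f\le\hat f$, and every $\eta$-optimal choice for $f$ is $(\eta/\gamma)$-optimal for $\hat f$. Apply Theorem 1 to $\hat f$. ∎

## VI. CONCLUSIONS

Independent packet loss costs the greedy algorithm a factor $\Theta(\log n)$ on submodular objectives. With inverse generalized curvature $\beta>0$, it costs $e^{\sqrt{2b\ln n}}$ up to polylogarithmic factors. No local rule does better at this precision, and the benefit of search has logarithmic loss.

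These results concern scaling with team size, and their constants are too large to be informative for small teams. The best constant in Theorem 1 and the exact polylogarithmic factor in Theorem 2 remain open. Correlated losses and protocols that relay plans lie outside our model.

## APPENDICES

### Appendix A. Proof of Lemma 1

Assume $\delta>0$. We place many copies of $y$ at the leaves of a tree. If $\delta>4a$, their joint reward must grow exponentially with $D$, while it can never exceed $M$.

**The tree.** For each binary word $w$ with $1\le|w|\le D$, draw an independent copy $R_w$ of $R$. Let $S_w$ be the union of these sets over the nonempty prefixes of $w$.

For $|w|=D$, draw $y_w$ from the conditional law of $y$ given that $(R_1,\dots,R_D)$ is the sequence of sets along $w$. Make these draws conditionally independently. For a word of any other length, define $y_w$ by padding $w$ with zeros or cutting it to length $D$.

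For $|w|=s\le D$ and $j\ge0$, put
$$Y_{w,j}=\{y_{wz}:z\in\{0,1\}^j\},\qquad A_s(j)=2^{-j}\,\mathbb E\Delta(Y_{w,j}\mid S_w).$$
Then
$$A_s(0)\ge\delta,\qquad A_D(j)=2^{-j}\delta,\qquad 0\le A_s(j)\le2^{-j}M.\tag{5}$$

The set $Y_{w,j+1}$ splits in two ways:
$$Y_{w,j+1}=Y_{w0,j}\cup Y_{w1,j}=Y_{w,j}\cup Y'_{w,j},$$
where $Y'_{w,j}=\{y_{wz1}:z\in\{0,1\}^j\}$.

If $s+j<D$, swapping the two subtrees below every node $wz$ with $|z|=j$ preserves the joint law and exchanges $Y_{w,j}$ with $Y'_{w,j}$. It fixes $S_w$ and all variables outside the subtree of $w$. If $s+j\ge D$, the two sets are equal.

**One level.** Fix $1\le s\le D$ and a word $w$ of length $s-1$. Write
$$P_j=Y_{w0,j},\qquad Z_j=Y_{w1,j},\qquad F(\cdot)=\Delta(\cdot\mid S_{w1}),$$
and define $P'_j,Z'_j$ in the same way from $Y'$. Set
$$I(P;Z)=F(P)+F(Z)-F(P\cup Z)\ge0,$$
$$B(j)=2^{-j}\,\mathbb EF(P_j),\qquad L_j=2^{-j-1}\,\mathbb EI(P_j;Z_j).$$
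The set $S_{w1}$ contains $R_{w1}$, which is independent of $y_{w0}$. Hence $B(0)\le a$.

By submodularity,
$$\begin{aligned}\Delta(P_j,Z_j\mid S_w)&=\Delta(P_j\mid S_w)+\Delta(Z_j\mid S_w,P_j)\\&\ge\Delta(P_j\mid S_{w0})+\Delta(Z_j\mid S_{w1},P_j)\\&=\Delta(P_j\mid S_{w0})+F(Z_j)-I(P_j;Z_j).\end{aligned}$$
Taking expectations gives
$$A_{s-1}(j+1)\ge A_s(j)-L_j.\tag{6}$$

**Bounding the overlap.** For any sets $P,P',Z$,
$$I(P;Z)+I(P';Z)\le I(P\cup P';Z)+I(P;P').\tag{7}$$
Indeed, (7) expands to $F(Z)+F(P\cup P'\cup Z)\le F(P\cup Z)+F(P'\cup Z)$, which follows from submodularity and monotonicity.

Let $p_j=B(j)-B(j+1)$ and $z_j=A_s(j)-A_s(j+1)$. The swapping symmetry gives
$$\mathbb EI(P_j;P_j')=2^{j+1}p_j,\qquad \mathbb EI(Z_j;Z_j')=2^{j+1}z_j,$$
so $p_j,z_j\ge0$. Applying (7) and the same symmetry in each argument gives
$$\begin{aligned}2\,\mathbb EI(P_j;Z_j)&\le\mathbb EI(P_{j+1};Z_j)+2^{j+1}p_j,\\ 2\,\mathbb EI(P_{j+1};Z_j)&\le\mathbb EI(P_{j+1};Z_{j+1})+2^{j+1}z_j.\end{aligned}$$
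Therefore $L_j\le\frac12L_{j+1}+\frac12p_j+\frac14z_j$. The sequence $L_j$ is bounded, so iteration yields
$$L_j\le r_j+\sum_{l\ge0}2^{-l-2}z_{j+l},\qquad r_j=\sum_{l\ge0}2^{-l-1}p_{j+l}.$$
Here $r_j\ge0$ and $\sum_jr_j\le B(0)\le a$. Substituting in (6),
$$A_{s-1}(j+1)\ge\sum_{l\ge0}\pi_lA_s(j+l)-r_j,\tag{8}$$
where $\pi_0=3/4$ and $\pi_l=2^{-l-2}$ for $l\ge1$. These weights satisfy $\sum_l\pi_l=1$ and $\sum_ll\pi_l=1/2$.

**A potential.** Let $\tilde A_s(j)=\min\{A_s(j),\delta\}$ and $\Phi_s=\sum_{j\ge0}\tilde A_s(j)$. Inequality (8) remains true with $\tilde A$ on both sides, since the new right side is at most the old one and at most $\delta$. Summing over $j$ and using $\tilde A_{s-1}(0)=\delta$ gives
$$\Phi_{s-1}-\delta\ge\sum_l\pi_l(\Phi_s-l\delta)-a=\Phi_s-\frac\delta2-a.$$
Thus $\Phi_0\ge\Phi_D+D(\delta/2-a)$. By (5), $\Phi_D=2\delta$ and
$$\Phi_0\le\sum_{j\ge0}\min\{\delta,2^{-j}M\}\le\delta\big(2+\log_2(M/\delta)\big).$$
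For the last step, write $M/\delta=2^{k+t}$ with $k$ an integer and $0\le t<1$. The sum equals $\delta(k+1+2^t)$, and $2^t\le1+t$.

We conclude that $D(\delta/2-a)\le\delta\log_2(M/\delta)$. If $\delta>4a$, this forces $\delta\le2^{-D/4}M$. ∎

### Appendix B. Proof of Lemma 2

Take a rooted tree of height $D$, with leaves at height $0$, in which each node at height $j\ge1$ has
$$k_j=\lceil\gamma^{-(D-j+1)}\rceil$$
children. Assign sets $R_v,S_v$ to the nodes and copies of $y$ to the leaves as in Appendix A. Let $Y_v$ be the set of copies at the leaves of the subtree of $v$. For $v$ at height $j$, put
$$m_j=k_1\cdots k_j,\qquad A_j=\mathbb E\Delta(Y_v\mid S_v)/m_j.$$
Then $A_0=\delta$ and $A_D\le M/m_D\le\gamma^{D(D+1)/2}M$.

Number the children of $v$ as $1,\dots,k_j$, and let $Y_{<l}=Y_1\cup\dots\cup Y_{l-1}$. By (3) and monotonicity,
$$\begin{aligned}\Delta(Y_v\mid S_v)&\ge\gamma\sum_l\Delta(Y_l\mid S_l,Y_{<l})\\&\ge\gamma\sum_l\big[\Delta(Y_l\mid S_l)-\Delta(Y_{<l}\mid S_l)\big]\\&\ge\gamma\sum_l\Delta(Y_l\mid S_l)-\sum_l\sum_{y'\in Y_{<l}}\Delta(y'\mid R_l).\end{aligned}$$
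The set $R_l$ is independent of the $(l-1)m_{j-1}$ copies that make up $Y_{<l}$. Hence $A_j\ge\gamma A_{j-1}-(k_j-1)a/2$, and so
$$\gamma^{-j}A_j\ge\gamma^{-(j-1)}A_{j-1}-\tfrac12\gamma^{-D-1}a.$$
Summing over $j=1,\dots,D$ and using the bound on $A_D$ proves the lemma. ∎

### Appendix C. Proofs of Theorems 1 and 2

Let $M=f(x^*)$ and replace $f$ by $\min\{f,M\}$. This preserves (2) and the values of all feasible sets, so it does not affect the algorithm. By monotonicity, (2) and (1),
$$M\le f(x)+\sum_i\Delta(x_i^*\mid x^*_{1:i-1},x)\le f(x)+\frac\eta\gamma\sum_i\Delta(x_i\mid x_{\mathcal N_i}).\tag{9}$$
Each lemma gives an inequality of the form $\delta\le Ka+\kappa M$. Put $\varepsilon=1-q^{1/D}$, so that $1/\varepsilon\le1+D/\lambda$.

Fix a clique $C$ of $H$. Let $J$ contain each agent of $C$ independently with probability $\varepsilon$, independently of the run. For $i\in C$, define
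$$a_{i,C}=\mathbb E\Delta(x_i\mid x_{J\cap\{1,\dots,i-1\}}).$$
Expanding $f(x_J)$ as a sum of marginal rewards gives
$$\varepsilon\sum_{i\in C}a_{i,C}=\mathbb Ef(x_J)\le\mathbb Ef(x).\tag{10}$$

Now condition on $x_{1:i-1}$. Each earlier plan in $C$ reaches agent $i$ independently, with probability at least $1-q=1-(1-\varepsilon)^D$. We can therefore couple the run with independent $\varepsilon$-samples $R_1,\dots,R_D$ of those plans whose union lies in $x_{\mathcal N_i}$. Apply (2), apply the lemma with $y=x_i$, and remove the conditioning. This gives
$$\gamma\,\mathbb E\Delta(x_i\mid x_{\mathcal N_i})\le Ka_{i,C}+\kappa M.$$

This holds for every clique $C\ni i$. For an optimal fractional cover $\xi$, we have $\min_{C\ni i}a_{i,C}\le\sum_{C\ni i}\xi_Ca_{i,C}$. Summing over $i$ and using (9) and (10),
$$M\le\Big(1+\frac{\eta Kk^*(H)}{\gamma^2\varepsilon}\Big)\mathbb Ef(x)+\frac{\eta n\kappa}{\gamma^2}M.$$
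If $\kappa\le\gamma^2/(2\eta n)$, it follows that
$$\frac{\mathbb Ef(x)}M\ge\frac1{2+2\eta\gamma^{-2}Kk^*(H)(1+D/\lambda)}.\tag{11}$$

For Theorem 1, take $\gamma=1$, $K=4$ and $\kappa=2^{-D/4}$. For Theorem 2, take $K=\frac D2\gamma^{-D-1}$ and $\kappa=\gamma^{D(D-1)/2}$. The stated values of $D$ meet the condition on $\kappa$. ∎

*Small action sets.* Suppose that $y$ takes at most $m$ values. By Markov's inequality and independence, outside an event of probability at most $m2^{-D}$, each value $v$ has an index $l$ with $\Delta(v\mid R_l)\le2\mathbb E\Delta(v\mid R)$. By (2), $\delta\le2a/\gamma+m2^{-D}M$. Using this in (11), with $D=\lceil\log_2(2\eta nm/\gamma^2)\rceil$, proves the claim in Section IV-C.

### Appendix D. Proof of Theorem 3

In both parts, we rename the actions in each $\mathcal X_i$ by an independent uniform permutation. It suffices to bound the reward averaged over these permutations, since some fixed renaming then satisfies the same bound.

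We use the following symmetry. Condition on $G$, the seed, and the permutations of the agents before $i$. This determines $x_{\mathcal N_i}$. Suppose that $\mathcal X_i$ is divided into classes such that permuting actions within classes leaves $f$ unchanged on subsets of $\mathcal X_i\cup x_{\mathcal N_i}$. The rule's input then depends only on the class of each name. Consequently, *given its class, the chosen action is uniform in that class*.

#### Part (a)

Take $m=\lceil4\lambda n/\ln n\rceil$ common cells and one private cell for each agent. An action covers either one common cell or the agent's own private cell. Let $f$ count covered cells, so that $f(x^*)=n$.

Given $x_{1:i-1}$, at least $m/2$ common cells have been chosen at most $2n/m$ times. Each of these is absent from $x_{\mathcal N_i}$ independently, with probability at least $q^{2n/m}\ge n^{-1/2}$.

Let $U$ be the number of absent common cells. The actions covering them form a class together with the private action. Agent $i$ therefore chooses its private action with probability at most
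$$\mathbb E\frac1{1+U}\le\frac{2\sqrt n}m.$$
Here we used $\mathbb E[1/(1+\mathrm{Bin}(k,p))]\le1/((k+1)p)$. Thus $\mathbb Ef(x)\le m+2n^{3/2}/m\le5\lambda n/\ln n$ for large $n$. ∎

#### Part (b)

Each agent will have one good action and many decoys. Whatever the agent receives, many decoys will look exactly like the good action. The joint reward of $n$ decoys will be $O(n)$, while that of the good actions will be much larger.

**Step 1: A property of the graph.** Let
$$h=\Big\lceil\max\Big\{1,\frac3{\ln(1/(1-q))}\Big\}\ln n\Big\rceil.$$
Let $\mathcal E$ be the event that no $h$ distinct agents have $h$ common in-neighbors. A union bound gives
$$\Pr(\mathcal E^c)\le n^{2h}(1-q)^{h^2}\le n^{-h}\le1/n.\tag{12}$$

**Step 2: Parameters.** Let $\theta=1/h$ and $\rho=\gamma+\theta$. For large $n$, $\rho<1$. For a constant $c_0$ chosen below, put
$$D=\big\lfloor\sqrt{2\ln n/b}-c_0\ln\ln n\big\rfloor.$$
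Starting from $t_0=h$, define for $k=1,\dots,D$
$$w_k=\rho^{k-D},\qquad C_k=3t_{k-1},\qquad U_k=2Dw_kC_k,\qquad t_k=hU_k.$$
The sequence $t_k$ is increasing. Also put
$$W_\ell=\sum_{k=\ell}^Dw_k,\qquad T=\lceil h(t_D+2)\rceil,\qquad\Lambda=W_1/\beta,\qquad\omega=6/\beta,$$
with $W_\ell=0$ for $\ell>D$.

We have $t_D\le h(6Dh)^De^{bD(D-1)/2}$ and $W_1\le De^{bD}$. Hence, for large $n$ and a constant $c_1$ depending only on $\beta$ and $q$,
$$\ln(\Lambda T)\le\tfrac b2D^2+c_1D\ln\ln n\le\tfrac b2\big(D+\tfrac{c_1}b\ln\ln n\big)^2.$$
Choose $c_0=c_1/b$. Since $D\theta\to0$, we obtain
$$\Lambda T\le n,\qquad W_1\ge\rho^{1-D}\ge e^{\sqrt{2b\ln n}}/(\ln n)^{O(1)}.\tag{13}$$

Finally, let
$$\psi(u)=\sum_{k=1}^Dw_ke^{-u/U_k}.$$
For $u\ge0$, we have $0\le\psi(u)-\psi(u+1)\le\sum_kw_k/U_k\le1$.

**Step 3: Actions.** We define the action sets in order. Each decoy $y$ carries a set $P_y$ of decoys of earlier agents. Let $\mathcal F_i$ be the family of sets $P$ such that:

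- $P$ consists of decoys of agents before $i$, with at most one from each agent;
- for any $h$ distinct members $y$ of $P$, the sets $P_y$ have fewer than $h$ elements in common.

This family is finite, contains $\emptyset$, and is closed under taking subsets. Put $\mu_i=n^2|\mathcal F_i|$. The set $\mathcal X_i$ consists of one good action $o_i$ and, for each $P\in\mathcal F_i$, exactly $\mu_i^{\,n-|P|}$ decoys $y$ with $P_y=P$.

**Step 4: The objective.** For $S\subseteq\mathcal V$ and a decoy $y$, define
$$u_y(S)=|S\setminus(P_y\cup\{y\})|.$$
For the good actions, define
$$u_{o_i}(S)=\min_{P\in\mathcal F_i}|S\setminus(P\cup\{o_i\})|,\qquad v_i(S)=|(S\cap\mathcal X_i)\setminus\{o_i\}|.$$
Adding an element to $S$ increases each of these quantities by $0$ or $1$. Adding any action $y$ leaves $u_y$ unchanged. Set
$$Z_k(S)=\sum_{y\in S}e^{-u_y(S)/U_k},\qquad g(S)=\sum_{k=1}^Dw_k\min\{C_k,Z_k(S)\},$$
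$$r(S)=\sum_{i:\,o_i\in S}\psi(v_i(S))-\max_{i:\,o_i\in S}\psi(u_{o_i}(S)),$$
where an empty maximum is $0$. The objective is
$$f(S)=\omega|S|+\Lambda\min\{|S|,T\}+g(S)+\theta\,r(S).$$

This function is normalized. Since $\sum_kw_kC_k\le t_D\le n$, every set $S$ of $n$ decoys satisfies
$$f(S)\le(\omega+2)n.\tag{14}$$
The set of good actions is feasible and has $v_i=0$ for all $i$. Hence
$$f(x^*)\ge\theta(n-1)W_1.\tag{15}$$

**Step 5: Monotonicity and curvature.** Fix $z\notin S$. Write $u=u_z(S)$ and $S^+=S\cup\{z\}$. Let $\ell$ be the least $k\in\{1,\dots,D\}$ with $u<t_k$, or $D+1$ if there is none. For $k<\ell$ we have $e^{-u/U_k}\le e^{-h}\le1/n$. Since $W_1\le n$,
$$\psi(u)\le W_\ell+1.\tag{16}$$

For every $k$,
$$e^{-1/U_k}Z_k(S)+e^{-u/U_k}\le Z_k(S^+)\le Z_k(S)+e^{-u/U_k}.\tag{17}$$
The increment of $\min\{C_k,Z_k\}$ therefore lies between $-C_k/U_k$ and $e^{-u/U_k}$. As $w_kC_k/U_k=1/(2D)$,
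$$-1\le g(S^+)-g(S)\le W_\ell+1.\tag{18}$$

We next improve the lower bound when $|S|\ge T$. Whether $z$ is a decoy or a good action, there is a set $P$ in some $\mathcal F_i$ with $u=|S\setminus P|$. Fewer than $h$ members $y$ of $S\cap P$ have $u_y(S)<t_D$. Otherwise, $h$ of the corresponding sets $P_y$ would share at least $T-h(t_D+1)\ge h$ elements, contrary to $P\in\mathcal F_i$.

The other members of $S\cap P$ number at most $n$, and each contributes at most $1/n$ to $Z_k(S)$. Therefore, for $\ell<k\le D$,
$$Z_k(S)\le u+h\le2t_{k-1}\le C_k-1.$$
For these $k$, the cap $C_k$ affects neither $S$ nor $S^+$. By (17), the increment is at least $e^{-u/U_k}-C_k/U_k\ge1-2C_k/U_k$. Summing over all $k$ gives
$$g(S^+)-g(S)\ge W_{\ell+1}-1\ge\rho W_\ell-2\qquad(|S|\ge T).\tag{19}$$

Now consider $r$. Put $\sigma=\psi(v_i(S))$ if $z=o_i$, and $\sigma=0$ if $z$ is a decoy. Adding $z$ changes the sum in $r$ by an amount in $[\sigma-1,\sigma]$, since a decoy affects only its own agent's term. The maximum in $r$ decreases by at most $1$ and increases by at most $\psi(u)$. By (16),
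$$\sigma-W_\ell-2\le r(S^+)-r(S)\le\sigma+1.\tag{20}$$

Define
$$\Gamma(z,S)=\omega+2+\theta\sigma+W_\ell+\Lambda\,\mathbf 1[|S|<T].$$
This is nonincreasing in $S$, because $\ell$ is nondecreasing and $\sigma$ is nonincreasing. By (18) and (20), $\Delta(z\mid S)\le\Gamma(z,S)$.

If $|S|\ge T$, then (19), (20) and $\rho-\theta=\gamma$ give
$$\Delta(z\mid S)\ge\omega-4+\theta\sigma+\gamma W_\ell.$$
If $|S|<T$, then (18), (20) and $\Lambda=\gamma\Lambda+W_1\ge\gamma\Lambda+\rho W_\ell$ give
$$\Delta(z\mid S)\ge\omega-3+\theta\sigma+\gamma W_\ell+\gamma\Lambda.$$
Since $\omega-4\ge\gamma(\omega+2)$, in both cases
$$0<\gamma\,\Gamma(z,S)\le\Delta(z\mid S)\le\Gamma(z,S).$$
Hence $f$ is monotone. For $S\subseteq Q$ and $z\notin Q$,
$$\Delta(z\mid S)\ge\gamma\Gamma(z,S)\ge\gamma\Gamma(z,Q)\ge\gamma\Delta(z\mid Q),$$
which is (2).

**Step 6: Every local rule chooses decoys.** Call $x_j$ *ordinary* if it is a decoy with $P_{x_j}\subseteq x_{\mathcal N_j}$. Suppose that $\mathcal E$ holds and that $x_1,\dots,x_{i-1}$ are ordinary. By the definition of $\mathcal E$, the set $Q=x_{\mathcal N_i}$ belongs to $\mathcal F_i$.

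Define the *trace* of a decoy $y\in\mathcal X_i$ to be $P_y\cap Q$, and the trace of $o_i$ to be $Q$. For $S\subseteq\mathcal X_i\cup Q$, the following hold:

- The minimum defining $u_{o_i}(S)$ is attained at $P=Q$. Thus $u_{o_i}(S)=v_i(S)$ and $r(S)=0$.
- An action $y\in\mathcal X_i$ with trace $K$ has $u_y(S)=|S\setminus(K\cup\{y\})|$.
- For $y\in Q$, the quantity $u_y(S)$ counts every element of $S\cap\mathcal X_i$.

Actions with equal traces therefore form classes to which the symmetry applies.

The class with trace $K$ contains $\mu_i^{\,n-|K|}$ decoys with $P_y=K$, each of which is an ordinary choice. Every other member is either $o_i$ or a decoy with $P_y\supsetneq K$. The number of these other members is at most
$$|\mathcal F_i|\,\mu_i^{\,n-|K|-1}=n^{-2}\mu_i^{\,n-|K|}.$$
So $x_i$ is ordinary with conditional probability at least $1-n^{-2}$.

By induction and (12), all agents choose decoys with probability at least $1-2/n$. From (14) and (15),
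$$\frac{\mathbb Ef(x)}{f(x^*)}\le\frac{(\omega+2)\,hn}{(n-1)W_1}+\frac2n.$$
The result follows from (13). ∎

### Appendix E. Proof of Proposition 1

Take $h$ and $\mathcal E$ from Appendix D, with $2\le h\le n$, and suppose that $\mathcal E$ holds. Give each agent two actions. The first has additive value $1/2$. The second is identified with the agent itself, and a set $S\subseteq\mathcal A$ of such actions has value
$$F(S)=h\sum_{s=0}^{|S|-1}(h-s)_++h-\nu(S),\qquad\nu(S)=\min\{h,|\{j:S\subseteq\mathcal N_j\}|\}.$$
Then $F(\emptyset)=0$, and the marginal reward of $i\notin S$ is
$$h(h-|S|)_++\big[\nu(S)-\nu(S\cup\{i\})\big].$$
The bracket lies in $[0,h]$.

If $|S|<h$, adding an element to $S$ lowers the first term by $h$, so the marginal reward cannot increase. If $|S|\ge h$, the event $\mathcal E$ makes the cap in $\nu$ inactive. The marginal reward then equals
$$|\{j:S\subseteq\mathcal N_j,\ i\notin\mathcal N_j\}|,$$
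which is nonincreasing in $S$. Thus $F$ is monotone and submodular.

For $S=\mathcal N_i$, the marginal reward of $i$ is at least $1$ in either case, since the last count includes $j=i$. Every greedy agent therefore takes its second action. The team receives at most $h^2(h+1)/2+h\le h^3$, while the optimum is at least $n/2$. The ratio is at most $2h^3/n$, and (12) completes the proof. ∎
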